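\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\B}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cin}{C_{\mathrm{in}}}
\newcommand{\Cout}{C_{\mathrm{out}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{XConv revisited: A short proof of the error bound for\\ multi-channel randomized trace estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
XConv saves memory in convolutional layers by estimating weight gradients from Gaussian probing vectors whose channel blocks are switched off at random. Its main guarantee bounds the error simultaneously over all pairs of channels. The existing proof treats the target block, the crosstalk, and the random normalization separately, using a cited tail bound for trace estimators, two lemmas based on Bernstein's inequality, and binomial tail bounds. We give a self-contained proof that replaces these steps by one Gaussian integral and one application of Markov's inequality. The main observation is that the failure probability in the theorem has a floor, and that above this floor it suffices to know the mean and the maximum of one squared Frobenius norm. The proof also gives a stronger statement: the spectral-norm term disappears, the crosstalk terms add in squares, and the constant is explicit.
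\end{abstract}

\section{Introduction}

Every entry of the weight gradient of a convolutional layer is the trace of a matrix built from the layer's input and its backpropagated residual. The XConv method of \citet{xconv} approximates these traces by random probing \citep{hutchinson}, so that only a few projections of the input need to be stored. All channels share the same probing vectors, which causes crosstalk between them. To limit it, each channel block of each probing vector is set to zero at random, and each estimate is divided by the number of blocks that survive in its channel.

Theorem~1 of \citet{xconv} bounds the error of this estimator. Its proof, the only one we know of, has three parts: (i) the target block is handled by symmetrization and a tail bound of \citet{ck}; (ii) each crosstalk block is handled by two lemmas on bilinear forms, which use the singular value decomposition, sub-exponential norms, Bernstein's inequality, and a binomial tail bound; and (iii) the denominator is handled by another binomial tail bound. The resulting estimates and their exceptional events are then added up. We show that none of this splitting is needed.

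\paragraph{Practical implications.} The shorter argument also loses less. Suppose that all blocks have the same Frobenius norm and survive with the same probability $p$. The factor $p^{-1/2}+\Cin-1$ in the earlier bound then becomes $(p^{-1}+\Cin-1)^{1/2}$, where $\Cin$ is the number of input channels. The difference is largest for wide layers.

\paragraph{Contributions.} This paper does the following.
\begin{itemize}
\item We prove Theorem~1 of \citet{xconv}, in both its full and its succinct version, without quoting any concentration inequality. The proof uses no spectral norms, no Orlicz norms, no separate estimate for crosstalk, and no event on which the block counts are typical.
\item We obtain from the same argument a smaller error bound, a smaller failure probability, and an explicit meaning for ``sufficiently many probing vectors''.
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:overview} explains the idea. Section~\ref{sec:theory} defines the estimator and states the results, and Section~\ref{sec:related} credits earlier work. Appendix~\ref{app:proofs} contains the entire proof. Appendix~\ref{app:extra} is a supplement on a range of parameters that the original theorem does not cover.

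\section{Overview of the proof}\label{sec:overview}

With $C$ input and output channels, $r$ probing vectors, and smallest survival probability $p$, the theorem allows a failure probability of $\delta+3Ce^{-rp^2/2}$. It has content only when $Ce^{-rp^2/2}<1$, and in that case
\[
C^2e^{-rp^2}=\big(Ce^{-rp^2/2}\big)^2\le Ce^{-rp^2/2}.
\]
Hence, however small $\delta$ is, none of the $C^2$ estimates needs a tail probability below the order of $e^{-rp^2}$.

Tails of this size involve the moment generating function only near the origin. There it is at most one plus a multiple of a squared Frobenius norm, whichever blocks are switched off. This bound is affine in the on/off variables, so we can average over them by linearity of expectation. Finally, an average exceeds $\varepsilon$ exactly when its terms, each lowered by $\varepsilon$, have a positive sum. This removes the random denominator and leaves one sum of $r$ independent terms, to which we apply Markov's inequality.

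\section{Theory}\label{sec:theory}

We first state an estimate for a single Gaussian vector and then turn to the masked multi-channel estimator. All matrices are real, and $\|\cdot\|_F$ and $\|\cdot\|_2$ denote the Frobenius and spectral norms.

\paragraph*{Single channel case} The following form of a classical computation is all we need to know about Gaussian vectors.

\begin{proposition}\label{pro:gauss}
Let $\B{x}\sim\mathcal{N}(\B{0},\B{I})$, and let $\B{M}$ be a square matrix, not necessarily symmetric, with $\|\B{M}\|_F\le 1/3$. Then
\[
\E\exp\big(\B{x}^\top\B{M}\B{x}-\tr(\B{M})\big)\le 1+4\|\B{M}\|_F^2 .
\]
\end{proposition}

\paragraph*{Multi-channel case} Let $\B{A}$ consist of blocks $\B{A}^{m,n}\in\mathbb{R}^{N\times N}$, with $m=1,\ldots,\Cout$ and $n=1,\ldots,\Cin$. As in the appendix of \citet{xconv}, the first index is the output channel. Fix $p_1,\ldots,p_{\Cin}\in(0,1]$ and put $p=\min_n p_n$. For $j=1,\ldots,r$, the $n^{\text{th}}$ block of the probing vector $\B{z}_j$ is
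\[
\B{z}_{n,j}=g_{n,j}\B{x}_{n,j},\qquad g_{n,j}\sim\operatorname{Bernoulli}(p_n),\qquad \B{x}_{n,j}\sim\mathcal{N}(\B{0},\B{I}_N),
\]
where all the masks $g_{n,j}$ and vectors $\B{x}_{n,j}$ are independent. The XConv estimator of $\tr(\B{A}^{m,n})$ is
\[
G^{m,n}(\B{A})=\frac{1}{K_n}\sum_{j=1}^r\B{z}_{n,j}^\top(\B{A}\B{z}_j)_m,\qquad K_n=\sum_{j=1}^r g_{n,j},
\]
where $(\B{A}\B{z}_j)_m=\sum_k\B{A}^{m,k}\B{z}_{k,j}$. It is undefined when $K_n=0$, and every probability bound below counts that outcome as a failure. The size of the error is governed by
\begin{equation}\label{eq:sigma}
\sigma_{m,n}^2=\|\B{A}^{m,n}\|_F^2+\sum_{k\ne n}p_k\|\B{A}^{m,k}\|_F^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Conditional on $K_n\ge1$, the estimator $G^{m,n}(\B{A})$ is unbiased. Let $0<\delta<1$ and $L=\log(2\Cin\Cout/\delta)$. With probability at least $1-\max\{\delta,\,2\Cin\Cout e^{-rp^2}\}$, all $m$ and $n$ satisfy
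\[
\big|G^{m,n}(\B{A})-\tr(\B{A}^{m,n})\big|\le 5\,\sigma_{m,n}\sqrt{\frac{L}{p_n r}} .
\]
\end{theorem}

The original theorem is a weakening of this statement. To write it down, put
\[
\ell=\log\frac{\Cin\Cout}{\delta},\qquad
a_m=\sum_k\|\B{A}^{m,k}\|_2,\qquad
b_{m,n}=\frac{\|\B{A}^{m,n}\|_F}{\sqrt{p_n}}+\sum_{k\ne n}\sqrt{\frac{p_k}{p_n}}\,\|\B{A}^{m,k}\|_F .
\]

\begin{corollary}[Theorem~1 of \citealp{xconv}]\label{cor:xconv}
Let $0<\delta\le1/2$ and $c=8$. With probability at least $1-\delta-3\Cin e^{-rp^2/2}$, the following hold for all $m$ and $n$.
\begin{itemize}
\item[(a)] \emph{Full version.} If $\Cin=\Cout$, then with no condition on $r$,
\[
\big|G^{m,n}(\B{A})-\tr(\B{A}^{m,n})\big|\le c\left(\frac{a_m\,\ell}{p_n r}+b_{m,n}\sqrt{\frac{\ell}{r}}\right).
\]
\item[(b)] \emph{Succinct version.} For any $\Cin$ and $\Cout$, if $r\ge2p^{-2}\log\Cout$, then
\[
\big|G^{m,n}(\B{A})-\tr(\B{A}^{m,n})\big|\le c\,b_{m,n}\sqrt{\frac{\ell}{r}} .
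\]
\end{itemize}
\end{corollary}

\citet{xconv} state these bounds for small $\delta$ with an unspecified absolute constant $c$, and they assert (b) in the regime of large $r$ without giving a threshold. Our proof shows that the term containing $a_m$ can be deleted from (a) for every $r$. When $\Cout$ is much larger than $\Cin$, some condition on $r$ is necessary in (b), as we show in Appendix~\ref{app:extra}.

\section{Related work}\label{sec:related}

The estimator, its unbiasedness, and the bounds in Corollary~\ref{cor:xconv} are due to \citet{xconv}. Computing the moment generating function of a Gaussian quadratic form by diagonalization, as we do for Proposition~\ref{pro:gauss}, is standard; see \citet[Lemma~1]{lm}, \citet[Example~2.12]{blm}, and \citet{ck}, who also note the reduction to the symmetric part. The exponential form of Markov's inequality is the method of Bernstein and \citet{chernoff}, and Lemma~\ref{lm:bern} is the Bernoulli case of a lemma of \citet{hoeffding}. Clearing the denominator of a ratio is an old device \citep{fieller}. It is also well known that sums of sub-exponential variables have Gaussian tails at moderate deviations \citep[Section~2.8]{vershynin}.

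The closest general results are the sparse Hanson--Wright inequalities of \citet{zhou} and \citet{hwz}, whose variance terms are weighted by the sampling probabilities as in~\eqref{eq:sigma}. Zhou's treatment of the diagonal terms also averages a moment generating function bound over the masks. These inequalities require independent coordinates, so they do not apply directly when one mask covers a whole block. Another route is to condition on all masks and apply the ordinary Hanson--Wright inequality \citep{rv} once. That route still needs a two-regime tail bound, a spectral-norm estimate, and binomial tail bounds for every channel and every pair of channels; we use it only for the supplement in Appendix~\ref{app:extra}. What we add to these known tools is the observation that the whole XConv theorem lies in the moderate range, where those three ingredients can be dropped.

\section{Conclusion and future work}

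The multi-channel error bound of XConv follows from a single Chernoff bound, in which the target block, the crosstalk, and the normalization are treated together. The Gaussian law enters the tail bound only through Proposition~\ref{pro:gauss}. Establishing the same estimate for cheaper, structured probing vectors would therefore carry the guarantee over to them.

\paragraph{Declaration of AI usage.} The argument and the text of this paper were produced by Claude (Anthropic).

\appendix
\section{Appendix}

\subsection{Proofs of Proposition~\ref{pro:gauss}, Theorem~\ref{thm:main}, and Corollary~\ref{cor:xconv}}\label{app:proofs}

\subsubsection{Proof of Proposition~\ref{pro:gauss}}

\begin{proof}
Let $u_i$ be the eigenvalues of $(\B{M}+\B{M}^\top)/2$, so that $v:=4\sum_iu_i^2\le4\|\B{M}\|_F^2<1/2$. By rotation invariance, $\B{x}^\top\B{M}\B{x}-\tr(\B{M})$ has the law of $\sum_iu_i(\xi_i^2-1)$ with independent standard normal $\xi_i$. Since $\E e^{u\xi_i^2}=(1-2u)^{-1/2}$ for $u<1/2$, and $e^{2u}\ge1+2u$,
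\begin{equation}\label{eq:product}
\E\exp\big(\B{x}^\top\B{M}\B{x}-\tr(\B{M})\big)=\prod_i\big(e^{2u_i}(1-2u_i)\big)^{-1/2}\le\prod_i(1-4u_i^2)^{-1/2}.
\end{equation}
Finally, $\prod_i(1-4u_i^2)\ge1-v$, and $(1-v)^{-1/2}\le1+v$ for $0\le v\le1/2$.
\end{proof}

\subsubsection{Preparation lemma for Theorem~\ref{thm:main}}

\begin{lemma}[\citealp{hoeffding}]\label{lm:bern}
For $0\le q\le1$ and $u\ge0$, we have $1-q+qe^{-u}\le e^{-qu+u^2/8}$.
\end{lemma}

\begin{proof}
The function $f(u)=\log(1-q+qe^{-u})$ has $f(0)=0$, $f'(0)=-q$, and $f''=-f'(1+f')\le1/4$.
\end{proof}

\subsubsection{Multi-channel result: Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $m$ and $n$, and define
\[
Y_j=\B{x}_{n,j}^\top\B{A}^{m,n}\B{x}_{n,j}+\sum_{k\ne n}g_{k,j}\,\B{x}_{n,j}^\top\B{A}^{m,k}\B{x}_{k,j}-\tr(\B{A}^{m,n})
=\B{x}_j^\top\B{M}_j\B{x}_j-\tr(\B{M}_j).
\]
Here $\B{x}_j$ stacks the vectors $\B{x}_{k,j}$. The square matrix $\B{M}_j$ vanishes outside its $n^{\text{th}}$ block row, which holds $\B{A}^{m,n}$ in position $n$ and $g_{k,j}\B{A}^{m,k}$ in each position $k\ne n$. The $Y_j$ are centered, i.i.d., and independent of $(g_{n,1},\ldots,g_{n,r})$. When $K_n\ge1$,
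\begin{equation}\label{eq:ratio}
G^{m,n}(\B{A})-\tr(\B{A}^{m,n})=\frac{\sum_jg_{n,j}Y_j}{\sum_jg_{n,j}},
\end{equation}
which proves unbiasedness.

Put $t=\min\{L,rp^2\}$ and $s=t/(p_nr)$, so that $s\le p\le p_n$. We claim that
\begin{equation}\label{eq:claim}
\Prob\Big(K_n=0\ \text{ or }\ \big|G^{m,n}(\B{A})-\tr(\B{A}^{m,n})\big|>5\sigma_{m,n}\sqrt s\Big)\le2e^{-t}.
\end{equation}
A union bound over the $\Cin\Cout$ pairs then gives the theorem, because $t\le L$ and $2\Cin\Cout e^{-L}=\delta$.

If $\sigma_{m,n}=0$, then every $Y_j$ vanishes, and~\eqref{eq:claim} follows from $\Prob(K_n=0)\le e^{-p_nr}\le e^{-t}$. Otherwise, scale $\B{A}$ so that $\sigma_{m,n}=1$. By~\eqref{eq:sigma},
\[
\E\|\B{M}_j\|_F^2=1,\qquad\text{and}\qquad\|\B{M}_j\|_F^2\le\sum_k\|\B{A}^{m,k}\|_F^2\le\frac1p\quad\text{for every value of the masks}.
\]
With $\lambda=\sqrt s/3$, Proposition~\ref{pro:gauss} therefore applies to $\lambda\B{M}_j$ for every value of the masks. Averaging over them gives $\E e^{\lambda Y_j}\le1+4\lambda^2\le e^{4s/9}$, and so
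\[
\E e^{\lambda(Y_j-5\sqrt s)}\le e^{4s/9-5s/3}\le e^{-6s/5}.
\]
Let $T=\sum_jg_{n,j}(Y_j-5\sqrt s)$. If $K_n=0$, or if the ratio~\eqref{eq:ratio} exceeds $5\sqrt s$, then $T\ge0$. By Markov's inequality, independence, Lemma~\ref{lm:bern}, and $s\le p_n$,
\[
\Prob(T\ge0)\le\E e^{\lambda T}\le\big(1-p_n+p_ne^{-6s/5}\big)^r\le\exp\Big(-\tfrac65\,rp_ns+\tfrac9{50}\,rs^2\Big)\le e^{-rp_ns}=e^{-t}.
\]
Replacing $\B{A}$ by $-\B{A}$ bounds the lower tail, and~\eqref{eq:claim} follows.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:xconv}}

\begin{proof}
We have $\sigma_{m,n}/\sqrt{p_n}\le b_{m,n}$, $L\le2\ell$, and $5\sqrt2<8$. The condition in (b) says that $\Cout\le e^{rp^2/2}$, so $2\Cin\Cout e^{-rp^2}\le2\Cin e^{-rp^2/2}$, and Theorem~\ref{thm:main} gives (b). In (a), either the same condition holds and (b) applies, or $\Cin=\Cout>e^{rp^2/2}$ and the asserted lower bound on the probability is negative.
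\end{proof}

This completes the proof of the theorem of \citet{xconv}.

\subsection{Few probing vectors and many output channels}\label{app:extra}

Nothing above depends on this supplement. It concerns the case of unequal channel counts and $r<2p^{-2}\log\Cout$.

In this range the bound in Corollary~\ref{cor:xconv}(b) can fail, whatever the constant $c$. Take $\Cin=1$, $p=1$, $N=\Cout$, and $\B{A}^{m,1}=\B{e}_m\B{e}_m^\top$, and fix $r\ge4$ and $\delta\le1/2$, so that $1-\delta-3e^{-r/2}>0$. Then $\max_mG^{m,1}(\B{A})\ge\|\B{x}_{1,1}\|_\infty^2/r$, which exceeds $(\log\Cout)/r$ with probability tending to one as $\Cout\to\infty$. All the traces equal $1$, and the bound in (b) grows only like $\sqrt{\log\Cout}$.

The two-term bound in (a), however, extends to all channel counts, by the conditioning argument mentioned in Section~\ref{sec:related}.

\begin{proposition}
For any $\Cin$, $\Cout$, $r$, and $0<\delta<1$, with probability at least $1-\delta-2\Cin e^{-rp^2/2}$, all $m$ and $n$ satisfy
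\[
\big|G^{m,n}(\B{A})-\tr(\B{A}^{m,n})\big|\le\frac{6a_mL}{p_nr}+14\,\sigma_{m,n}\sqrt{\frac{L}{p_nr}} .
\]
\end{proposition}

\begin{proof}
We may assume that $\eta:=\Cin e^{-rp^2/2}\le1$. For all $n$ and $k$, including $k=n$, the count $K_{n,k}=\sum_jg_{n,j}g_{k,j}$ is binomial with mean $\mu_{n,k}\ge rp^2$. Markov's inequality, applied to $e^{K_{n,k}}$ and (with Lemma~\ref{lm:bern}) to $e^{-2p_nK_n}$, gives
\[
\Prob(K_{n,k}>3\mu_{n,k})\le e^{(e-4)\mu_{n,k}}\le e^{-rp^2},\qquad\Prob(K_n<p_nr/2)\le e^{-rp_n^2/2}.
\]
The union of these events has probability at most $\eta^2+\eta\le2\eta$. Condition on masks outside this union, and fix $m$ and $n$ with $a_m>0$; if $a_m=0$ the error is zero. The numerator $S=\sum_jg_{n,j}Y_j$ in~\eqref{eq:ratio} is then the centered Gaussian quadratic form of $\B{M}=\operatorname{diag}(g_{n,1}\B{M}_1,\ldots,g_{n,r}\B{M}_r)$, and
\[
\|\B{M}\|_2\le a_m,\qquad\|\B{M}\|_F^2=\sum_kK_{n,k}\|\B{A}^{m,k}\|_F^2\le3V,\qquad\text{where }V=p_nr\,\sigma_{m,n}^2 .
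\]
For $0<\lambda\le1/(3a_m)$, the computation~\eqref{eq:product} is valid for $\pm\lambda\B{M}$, and each factor on its right side is at most $1+4u_i^2\le e^{4u_i^2}$. Hence $\E e^{\pm\lambda S}\le e^{12\lambda^2V}$, and $|S|\le L/\lambda+12\lambda V$ except with probability at most $2e^{-L}$. The choice $1/\lambda=3a_m+3\sqrt{V/L}$ gives $|S|\le3a_mL+7\sqrt{VL}$. Divide by $K_n\ge p_nr/2$ and take a union bound over $m$ and $n$.
\end{proof}

\end{document}
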